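\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lbd}{\lambda}
\newcommand{\Lbd}{\Lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{arg\,min}
\DontPrintSemicolon

\title{Bregman Augmented Lagrangian Methods for Jointly Convex Divergences:\\
Acceleration and the Optimal Rate of Matrix Exponential Multipliers}
\author{Claude}
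\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated Bregman augmented Lagrangian method of Yan and He needs a triangle scaling property that fails for the vector and matrix entropies. We show that joint convexity of the divergence is enough. Suppose that the kernel is continuous on its closed domain and has a continuous positive definite Hessian in the interior, and that a compact set containing an optimal multiplier is known. Then $T$ exact subproblem solves with a constant penalty give objective error and constraint violation $\cO(m\log T/T^3)$, where $m$ is the dimension of the multiplier. For essentially smooth kernels on the cone of $n\times n$ positive semidefinite matrices, a second method gives $\cO(\sqrt{n\log T}/T^2)$. Only subproblem solves are counted. For the matrix exponential multiplier method we prove a matching lower bound on the dual error. For $T\le cn^2$, the optimal rate of deterministic proximal methods is $\min\{1/T,\ \sqrt n/T^2,\ n^2/T^3\}$, up to logarithmic factors.
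\end{abstract}

\section{Introduction}

We consider convex programs with conic constraints,
\begin{equation}\label{eq:primal}
\min_{x\in\cX}\ f(x)\quad\text{s.t.}\quad \ip{\lbd}{g(x)}\le0\ \text{ for all }\lbd\in\Lbd,
\end{equation}
where $f$ and $\cX$ are closed and convex, $g$ is an affine map into a Euclidean space $\cE$ of dimension $m$, and $\Lbd\subseteq\cE$ is a closed convex cone. The choices $\Lbd=\RR^m$, $\RR^m_+$ and $\Sy^n_+$ give linear equations, linear inequalities and the matrix inequality $g(x)\preceq0$.

Let $L(x,\lbd)=f(x)+\ip{\lbd}{g(x)}$, and let $D(\lbd,y)=h(\lbd)-h(y)-\ip{\nabla h(y)}{\lbd-y}$ be the Bregman divergence of a kernel $h$. Given a center $y$ and a penalty $\eta>0$, the Bregman augmented Lagrangian method (BALM) computes a saddle point $(x^+,\lbd^+)$ of
\begin{equation}\label{eq:sub}
\min_{x\in\cX}\max_{\lbd\in\Lbd}\Big\{L(x,\lbd)-\frac1\eta D(\lbd,y)\Big\}
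\end{equation}
and takes $\lbd^+$ as its next center. This is the Bregman proximal point method (BPP) applied to the dual \cite{Eck,Roc}. The Shannon entropy yields the exponential multiplier method \cite{TB}. The von Neumann entropy $h(\lbd)=\tr(\lbd\log\lbd-\lbd)$ yields its matrix version \cite{DT}:
\[
x^+\in\argmin_{x\in\cX}\Big\{f(x)+\frac1\eta\tr\exp\big(\log y+\eta g(x)\big)\Big\},\qquad
\lbd^+=\exp\big(\log y+\eta g(x^+)\big).
\]

Yan and He \cite{YH} proved that BALM with a constant penalty has primal error $\cO(1/T)$. By choosing better centers, in the manner of G\"uler \cite{Gul}, they improved this to $\cO(\log T/T^2)$. The improvement assumes the triangle scaling property
\begin{equation}\label{eq:tsp}
D\big((1-\theta)\lbd+\theta\lbd_1,(1-\theta)\lbd+\theta\lbd_2\big)\le G\theta^2D(\lbd_1,\lbd_2).
\end{equation}
Letting $\lbd_1\to\lbd_2$ and then $\theta\to0$ shows that \eqref{eq:tsp} forces all Hessians of $h$ to agree up to the factor $G$; see \cite{HRX,Sci}. Both entropies are therefore excluded, although the experiments of \cite{YH} use the Shannon entropy. Their divergences are, however, \emph{jointly convex}. Joint convexity gives \eqref{eq:tsp} with $\theta$ in place of $G\theta^2$, and the usual analysis then returns only the rate $\cO(1/T)$ \cite{HRX}. We ask how much acceleration such divergences allow.

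\paragraph{Our contributions}
Throughout, the penalty is constant, subproblems are solved exactly, and $T$ counts subproblems. The kernel satisfies Assumption~\ref{ass:kernel}. We are given a compact convex set that contains an optimal multiplier, and $R$ bounds the divergence from the initial center on this set.
\begin{enumerate}
\item For every jointly convex divergence, we construct a proximal method with error $\cO\big(mR\log T/(\eta T^3)\big)$ (Theorem~\ref{thm:generic}). The hidden constant is absolute, and no separability or symmetry is needed. The bound improves on BPP once $T$ exceeds roughly $\sqrt m$. By comparison, the bounds for cutting plane methods need at least order $m$ steps to take effect.
\item For essentially smooth kernels on $\Sy^n_+$, where $m$ is of order $n^2$, a simpler variation has error $\cO\big(R\sqrt{n\log T}/(\eta T^2)\big)$ (Theorem~\ref{thm:cone}). Both rates carry over to the primal objective and the constraint violation (Theorem~\ref{thm:primal}).
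\item For the von Neumann entropy on density matrices, we prove that the best of BPP and these two methods is optimal among deterministic proximal methods, up to logarithmic factors, for all $T\le cn^2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). The optimal dual error has three regimes:
\[
\frac1{\eta T}\quad(T\le\sqrt n),\qquad
\frac{\sqrt n}{\eta T^2}\quad(\sqrt n\le T\le n^{3/2}),\qquad
\frac{n^2}{\eta T^3}\quad(n^{3/2}\le T\le cn^2).
\]
In particular, the bound $m/T^3$ cannot be improved in general beyond logarithmic factors. Moreover, BPP has the same guarantee for $n$ scalar inequalities as for one $n\times n$ matrix inequality, but after acceleration the matrix problem is polynomially harder.
\end{enumerate}

\paragraph{Related work}
For gradient methods under relative smoothness, acceleration in high dimension is impossible for a worst-case kernel \cite{DTAB}, and also for the entropy \cite{AO}. The adaptive methods of \cite{HRX,Sci} have accelerated rates in terms of Hessian ratios or gains observed during the run, which are not bounded in advance for the entropy. Laude \cite{Lau} obtains fast rates for a proximal version of BALM under metric subregularity. We assume nothing about the dual function beyond concavity and attainment of its maximum.

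Our proofs use several known ideas. The averaged minimizer of Section~\ref{sec:generic} is a Gaussian form of the Steiner point, whose stability underlies convex body chasing \cite{BKLLS,Sel}. Gaussian smoothing is also standard in online learning \cite{ALST}. Stable centers have recently given the rate $T^{-3}$, up to logarithms, for Euclidean-smooth minimization over the $\ell_1$ ball \cite{Log,MBGM}. These are the closest predecessors of Theorem~\ref{thm:generic}, but they work with one fixed norm, whereas our metric degenerates at the boundary and must be learned. Null steps come from bundle methods \cite{LNN}. Section~\ref{sec:cone} borrows a linear bias term from online portfolio selection \cite{ZAK}, and the damping of a step after the oracle call from \cite{CHJJS}. Primal recovery follows \cite{NOR,YH}, and the lower bound uses a resisting oracle \cite{NY}.

Section~\ref{sec:prelim} collects preliminaries and a one-step inequality. Section~\ref{sec:generic} develops the generic scheme, and Section~\ref{sec:cone} its variation for matrices. Section~\ref{sec:primal} derives the primal rates. Section~\ref{sec:lower} proves the lower bound.

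\section{Preliminaries: proximal steps and joint convexity}\label{sec:prelim}

We write the dual problem as $\varphi^*=\min_{\lbd\in\Lbd}\varphi(\lbd)$, where $\varphi(\lbd)=-\inf_{x\in\cX}L(x,\lbd)$. In this section and the next, $\varphi$ may be any proper closed convex function, and $\Lbd$ any closed convex set with nonempty interior.

\begin{assumption}\label{ass:kernel}
The kernel $h:\Lbd\to\RR$ is continuous. On $\inte\Lbd$ it is twice continuously differentiable, with Hessian $H(y)\succ0$. The divergence $D$ is jointly convex on $\Lbd\times\inte\Lbd$.
\end{assumption}

Examples are the Euclidean kernel, the Shannon and Fermi--Dirac entropies, the kernels $\sum_i\lbd_i^p$ with $1<p\le2$ on $\RR^m_+$ \cite{BB}, and the von Neumann entropy \cite{Lin}. Joint convexity is preserved by sums and affine substitutions.

A \emph{proximal step} at $y\in\inte\Lbd$ returns a point $\lbd^+\in\Lbd$ and an affine function $\ell$, called a \emph{cut}, such that for all $z\in\Lbd$,
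\begin{equation}\label{eq:prox}
\ell(z)\le\varphi(z),\qquad
\varphi(\lbd^+)+\tfrac1\eta D(\lbd^+,y)\le\ell(z)+\tfrac1\eta D(z,y).
\end{equation}
A saddle point of \eqref{eq:sub} gives \eqref{eq:prox} with $\ell=-L(x^+,\cdot)$. For general $\varphi$, suppose that the minimizer $\lbd^+$ of $\varphi+D(\cdot,y)/\eta$ is an interior point. Then \eqref{eq:prox} holds with $\ell(z)=\varphi(\lbd^+)+\ip{\nabla h(y)-\nabla h(\lbd^+)}{z-\lbd^+}/\eta$, by the three-point identity \cite{CT}.

\begin{assumption}\label{ass:problem}
A proximal step is available at every $y\in\inte\Lbd$. We know a compact convex set $Q\subseteq\Lbd$ containing a minimizer $\lbd^*$ of $\varphi$, a point $y_0\in Q\cap\inte\Lbd$, and a number $R>0$ with $D(\cdot,y_0)\le R$ on $Q$.
\end{assumption}

We write $S(y)=H(y)^{-1}$ and $\|z\|_\Sigma^2=\ip{z}{\Sigma z}$. We also use the Jensen difference
\[
J(\lbd,b)=h(\lbd)+h(b)-2h\big(\tfrac{\lbd+b}2\big)\ge0 .
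\]
The next lemma is essentially known; see \cite{BB,BR,KW} for parts (a), (c) and (d), respectively.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:kernel}, the following hold.
\begin{enumerate}
\item[(a)] On $\inte\Lbd$, the map $H$ is convex and the map $S$ is concave in the semidefinite order.
\item[(b)] $H((1-t)z+ty)\preceq H(y)/t$ for $z\in\Lbd$, $y\in\inte\Lbd$ and $t\in(0,1]$.
\item[(c)] $J$ is convex on $\Lbd\times\Lbd$, and $D(\lbd,y)+D(b,y)=J(\lbd,b)+2D\big(\frac{\lbd+b}2,y\big)$.
\item[(d)] If $w$ minimizes $\log\det H$ over a compact convex set $C\subseteq\inte\Lbd$, then $\tr(H(w)S(z))\le m$ for all $z\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $\|u\|_{H(y)}^2=\lim_{\epsilon\to0}2D(y+\epsilon u,y)/\epsilon^2$ is jointly convex in $(u,y)$. So $H$ is convex, and $\|p\|_{S(y)}^2=\max_u\{2\ip pu-\|u\|_{H(y)}^2\}$ is concave in $y$.

(b) For interior $z$, part (a) gives $S((1-t)z+ty)\succeq tS(y)$. The general case follows by continuity.

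(c) The identity follows by expanding both sides. For interior points it gives $J(\lbd,b)=\min_y\{D(\lbd,y)+D(b,y)\}$, which is convex. Continuity extends this to $\Lbd\times\Lbd$.

(d) By (a), $\log\det S(w)\ge\log\det((1-t)S(w)+tS(z))$ for $t\in[0,1]$. Now differentiate at $t=0$.
\end{proof}

A proximal point can lie very close to the boundary, where $H$ is large. We therefore carry a second point $b\in\inte\Lbd$, the \emph{anchor}, and measure progress by the convex function
\[
U(\lbd,b)=\varphi(\lbd)+\tfrac1\eta J(\lbd,b)\ \ge\ \varphi(\lbd).
\]
The following inequality lets us give the anchor a constant weight in every center, even if $\varphi(b)=+\infty$.

\begin{lemma}\label{lem:step}
Let $\lbd,b,w\in\Lbd$ and $\theta\in(0,1)$, and put $y^+=(1-\theta)\frac{\lbd+b}2+\theta w$. If a proximal step at $y$ returns $(\lbd^+,\ell)$, then
\[
U\big(\lbd^+,(1-\theta)b+\theta w\big)\le(1-\theta)U(\lbd,b)+\theta\ell(w)+\tfrac2\eta D(y^+,y).
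\]
\end{lemma}
\begin{proof}
Put $z=(1-\theta)\lbd+\theta w$ and $b^+=(1-\theta)b+\theta w$. By Lemma~\ref{lem:basic}(c) and \eqref{eq:prox},
\begin{align*}
\eta U(\lbd^+,b^+)&\le\eta\varphi(\lbd^+)+D(\lbd^+,y)+D(b^+,y)\\
&\le\eta\ell(z)+D(z,y)+D(b^+,y)=\eta\ell(z)+J(z,b^+)+2D(y^+,y).
\end{align*}
Finally, $\ell(z)\le(1-\theta)\varphi(\lbd)+\theta\ell(w)$, and $J(z,b^+)\le(1-\theta)J(\lbd,b)$ because $J(w,w)=0$.
\end{proof}

Both of our methods begin with a proximal step at $y_0$, which returns $(\lbd_0,\ell_0)$. By Lemma~\ref{lem:basic}(c) and \eqref{eq:prox},
\begin{equation}\label{eq:init}
A\,U(\lbd_0,b)\le\min_{z\in Q}\{D(z,y_0)+A\ell_0(z)\}+R\qquad\text{for } b\in Q,\ 0<A\le\eta.
\end{equation}
We call a point $\lbd$ \emph{$\varepsilon$-certified} if some convex combination $\bar\ell$ of the cuts obtained so far satisfies $\varphi(\lbd)\le\min_Q\bar\ell+\varepsilon$. This implies $\varphi(\lbd)-\varphi^*\le\varepsilon$.

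\section{A generic acceleration scheme for jointly convex divergences}\label{sec:generic}

To use Lemma~\ref{lem:step}, we must predict the point $w$ before seeing the cut. The error of the prediction is measured in the norm of $H(b)$. We make the prediction stable in this norm by averaging the minimizer of an estimate function over Gaussian perturbations.

Let $\Psi$ be the sum of $D(\cdot,y_0)$ and a finite convex function. Define
\[
e_\Psi(u)=\min_{z\in Q}\{\Psi(z)-\ip uz\},
\]
and let $z_\Psi(u)$ be the minimizer. The proof of Lemma~\ref{lem:noise}(b) shows that it is unique and Lipschitz in $u$. Thus $e_\Psi$ is concave, with $\nabla e_\Psi=-z_\Psi$. For $\zeta\sim\cN(0,\Sigma)$, set
\[
V(\Psi,\Sigma)=\EE\,e_\Psi(\zeta),\qquad v(\Psi,\Sigma)=\EE\,z_\Psi(\zeta)\in Q .
\]
By Jensen's inequality, $V(\Psi,\Sigma)\le\min_Q\Psi$. The first lemma bounds the cost of adding noise in terms of the Hessian at a single point.

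\begin{lemma}\label{lem:noise}
Let $\zeta\sim\cN(0,\Sigma)$ and $\zeta'\sim\cN(0,\Gamma)$ be independent, with $\Sigma\succeq0$ and $\Gamma\succ0$. Put $\chi=\EE\ip{\zeta'}{z_\Psi(\zeta+\zeta')}$. Then
\begin{enumerate}
\item[(a)] $V(\Psi,\Sigma)-\chi\le V(\Psi,\Sigma+\Gamma)\le V(\Psi,\Sigma)$;
\item[(b)] $\chi\le2\tr\big(\Gamma\,S\big(\frac12v(\Psi,\Sigma+\Gamma)+\frac12b\big)\big)$ for every $b\in\inte\Lbd$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For the first inequality, use $z_\Psi(\zeta+\zeta')$ as a competitor in $e_\Psi(\zeta)$. The second is Jensen's inequality.

(b) Let $\tilde h(z)=2h(\frac{z+b}2)$. This function is twice continuously differentiable near $Q$ and strongly convex on $Q$. By Lemma~\ref{lem:basic}(b), $\nabla^2\tilde h\preceq H$ on $\inte\Lbd$, so $\Psi-\tilde h$ is convex on $Q$. The optimality conditions for $z=z_\Psi(u)$ and $z'=z_\Psi(u')$ give
\[
\ip{u'-u}{z'-z}\ge\ip{\nabla\tilde h(z')-\nabla\tilde h(z)}{z'-z}.
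\]
Hence $z_\Psi$ is Lipschitz. Its Jacobian $M$ exists almost everywhere, is symmetric and positive semidefinite, and satisfies $M\succeq M\nabla^2\tilde h(z)M$. It follows that $M\preceq\nabla^2\tilde h(z)^{-1}=2S(\frac{z+b}2)$. Gaussian integration by parts gives $\chi=\tr(\Gamma\,\EE M(\zeta+\zeta'))$. The claim now follows from Jensen's inequality for the concave map $S$.
\end{proof}

The second lemma implies that $v$ moves little when $e_\Psi$ changes monotonically and $V$ changes little. It is the usual stability estimate for Steiner points; compare \cite{BKLLS}.

\begin{lemma}\label{lem:move}
Let $\zeta\sim\cN(0,\Sigma)$. Let $F\ge0$ be continuously differentiable, with $\|\nabla F\|_\Sigma\le B$ everywhere and $\EE F(\zeta)\le\Delta$, where $\Delta>0$. Then
\[
\|\EE\nabla F(\zeta)\|_\Sigma\le\Delta\Big(1+2\sqrt{\log(1+B/\Delta)}\Big).
\]
\end{lemma}
\begin{proof}
By Gaussian integration by parts, the left side equals $\EE[\xi F(\zeta)]$ for a standard normal variable $\xi$. The Gaussian Poincar\'e inequality gives $\EE F(\zeta)^2\le\Delta^2+B^2$. Also $\EE(\xi-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Therefore
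\[
\EE[\xi F]\le t\Delta+\EE[(\xi-t)_+F]\le t\Delta+(\Delta+B)e^{-t^2/4}.
\]
Take $t=2\sqrt{\log(1+B/\Delta)}$.
\end{proof}

Fix an integer $N\ge3$, and set
\[
\delta=\frac RN,\quad\sigma=\frac\delta{3m},\quad\omega=6\sqrt{\log N},\quad
\theta_j=\frac5{j+10},\quad A_0=\frac\eta{36\,\omega^2mN^2},\quad A_{j+1}=\frac{A_j}{1-\theta_j}.
\]
Write $a_j=A_{j+1}-A_j=\theta_jA_{j+1}$. Since $A_j=A_0\binom{j+9}5/126$, we have for $0\le j<N$
\begin{equation}\label{eq:par}
\delta\le\theta_jR,\qquad A_{j+1}\theta_j^5\le\frac{A_0}4,\qquad\frac{N^5}{15120}\le\frac{A_N}{A_0}\le N^5 .
\end{equation}
The method is Algorithm~\ref{alg:generic}. The function $\mu$ is the maximum of the cuts obtained so far.

\begin{algorithm}[ht]
\KwIn{$Q$, $y_0$, $R$, $\eta$, $N$}
Take a proximal step at $y_0$ to get $(\lbd_0,\ell_0)$, and set $\mu=\ell_0$\;
Let $b_0$ minimize $\log\det H$ over $\frac12(Q+y_0)$\;
$\Sigma_0=\sigma H(b_0)$,\quad $V_0=V(D(\cdot,y_0)+A_0\mu,\Sigma_0)$\;
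\For{$j=0,\dots,N-1$}{
 \Repeat{$V(\Psi^+,\Sigma_j)\le V(\Psi^-,\Sigma_j)+\theta_jR$}{
  $\Psi^-=D(\cdot,y_0)+A_{j+1}\mu$,\quad $v=v(\Psi^-,\Sigma_j)$\;
  Take a proximal step at $y=(1-\theta_j)\frac{\lbd_j+b_j}2+\theta_jv$ to get $(\lbd^+,\ell)$\;
  $\mu\leftarrow\max\{\mu,\ell\}$,\quad $\Psi^+=D(\cdot,y_0)+A_{j+1}\mu$\;
 }
 $C_j=\{w\in Q:\ \|w-v\|_{\Sigma_j}\le2\omega\theta_jR,\ \ a_j\mu(w)\le V(\Psi^+,\Sigma_j)-V_j+\delta\}$\;
 Let $w_j$ minimize $\log\det H(\frac{w+b_j}2)$ over $w\in C_j$, and put $H_j=H(\frac{w_j+b_j}2)$\;
 $\lbd_{j+1}=\lbd^+$,\quad $b_{j+1}=(1-\theta_j)b_j+\theta_jw_j$\;
 $\Sigma_{j+1}=\Sigma_j+\sigma H_j$,\quad $V_{j+1}=V(\Psi^+,\Sigma_{j+1})$\;
}
\caption{Accelerated BPP for a jointly convex divergence}\label{alg:generic}
\end{algorithm}

A pass of the inner loop that fails the test is a \emph{null step}. It raises $V$ by more than $\theta_jR$. Since $V\le R+A_{j+1}\varphi^*$, the inner loop terminates. We next compare the covariance with the Hessian at the anchor.

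\begin{lemma}\label{lem:cov}
At every stage $j$, we have $H(b_j)\preceq(3\theta_j/\sigma)\Sigma_j$. The diameter of $Q$ in the norm $\|\cdot\|_{\Sigma_j}$ is at most $4RN^{5/2}$.
\end{lemma}
\begin{proof}
The first claim holds for $j=0$. Write $b_{j+1}=(1-2\theta_j)b_j+2\theta_j\frac{w_j+b_j}2$. Convexity of $H$ gives $H(b_{j+1})\preceq(1-2\theta_j)H(b_j)+2\theta_jH_j$. The induction step follows from $(1-2\theta_j)\theta_j\le\theta_{j+1}$ and $2\theta_j\le3\theta_{j+1}$.

For $z\in Q\cap\inte\Lbd$, Lemma~\ref{lem:basic}(b) and (d) give $S(z)\preceq2S(\frac{z+y_0}2)\preceq2mS(b_0)$. Integrating along segments from $y_0$, we get $\|z-y_0\|_{H(b_0)}^2\le4mD(z,y_0)\le4mR$ on $Q$. The anchor $b_i$ is a convex combination in which $b_0$ has weight $A_0/A_i\ge N^{-5}$. By Lemma~\ref{lem:basic}(b), $H_i\preceq2N^5H(b_0)$, so $\Sigma_j\preceq3\sigma N^6H(b_0)$. The squared diameter is at most $3\sigma N^6\cdot16mR=16R^2N^5$.
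\end{proof}

Since $1+4N^{7/2}\le N^5$, Lemmas~\ref{lem:move} and~\ref{lem:cov} give the following implication for $\zeta\sim\cN(0,\Sigma_j)$:
\begin{equation}\label{eq:move}
F\ge0,\quad\nabla F\in Q-Q,\quad\EE F(\zeta)\le\theta_jR
\quad\Longrightarrow\quad\|\EE\nabla F(\zeta)\|_{\Sigma_j}\le\omega\theta_jR .
\end{equation}
The main point of the analysis is that the new noise is cheap, however large $H_j$ may be.

\begin{lemma}\label{lem:cheap}
The set $C_j$ is nonempty, and $V_{j+1}\ge V(\Psi^+,\Sigma_j)-\delta$.
\end{lemma}
\begin{proof}
Let $\zeta\sim\cN(0,\Sigma_j)$ and $\zeta'\sim\cN(0,\Gamma)$ be independent, with $\Gamma=0$ or $\Gamma\succ0$. Put
\[
z'=z_{\Psi^+}(\zeta+\zeta'),\qquad v_\Gamma=\EE z',\qquad\chi(\Gamma)=\EE\ip{\zeta'}{z'}.
\]
We claim that $\chi(\Gamma)\le\delta$ implies $v_\Gamma\in C_j$.

By the exit test, \eqref{eq:move} applies to $F=e_{\Psi^+}-e_{\Psi^-}$. By Lemma~\ref{lem:noise}(a) and \eqref{eq:par}, it also applies to $F(u)=e_{\Psi^+}(u)-\EE\,e_{\Psi^+}(u+\zeta')$. The two bounds together give $\|v_\Gamma-v\|_{\Sigma_j}\le2\omega\theta_jR$.

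The estimate function that defines $V_j$ is at most $\Psi^+-a_j\mu$, because $\mu$ only increases. Using $z'$ as a competitor in $V_j$, we obtain
\[
V_j\le V(\Psi^+,\Sigma_j+\Gamma)+\chi(\Gamma)-a_j\EE\mu(z')\le V(\Psi^+,\Sigma_j)+\delta-a_j\mu(v_\Gamma).
\]
This proves the claim. The case $\Gamma=0$ shows that $C_j\ne\emptyset$.

Now let $\Gamma=tH_j$ with $0\le t\le\sigma$. Whenever $\chi(tH_j)\le\delta$, the claim and Lemmas~\ref{lem:noise}(b) and~\ref{lem:basic}(d) give
\[
\chi(tH_j)\le2t\tr\big(H_jS(\tfrac{v_\Gamma+b_j}2)\big)\le2\sigma m=\tfrac23\delta .
\]
Thus the continuous function $t\mapsto\chi(tH_j)$ starts at zero and avoids the interval $(\frac23\delta,\delta]$. Hence $\chi(\sigma H_j)\le\delta$, and Lemma~\ref{lem:noise}(a) finishes the proof.
\end{proof}

\begin{theorem}\label{thm:generic}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:problem}, Algorithm~\ref{alg:generic} with $N\ge3$ takes at most $20N$ proximal steps. Its output $\lbd_N$ is $\varepsilon$-certified with
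\[
\varepsilon=\frac{6R}{A_N}\le C\,\frac{mR\log N}{\eta N^3},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Put $U_j=U(\lbd_j,b_j)$. We show by induction that
\begin{equation}\label{eq:inv}
A_jU_j\le V_j+R+(3j+1)\delta .
\end{equation}
By Lemma~\ref{lem:noise} with $b=y_0$ and Lemma~\ref{lem:basic}(d), the initial noise lowers $V$ by at most $2\sigma m\le\delta$. So \eqref{eq:init} gives the case $j=0$.

Apply Lemma~\ref{lem:step} to the last proximal step of stage $j$, with $w=w_j$. Every point of the segment $[y,y^+]$ gives $b_j$ weight at least $1/4$, so $H\preceq4H(b_j)$ on that segment. By Lemma~\ref{lem:cov} and the definition of $C_j$,
\[
D(y^+,y)\le2\theta_j^2\|w_j-v\|_{H(b_j)}^2\le24\,\theta_j^5\omega^2R^2/\sigma .
\]
By \eqref{eq:par} and the choice of $A_0$, this gives $2A_{j+1}D(y^+,y)/\eta\le\delta$. Using $w_j\in C_j$ and Lemma~\ref{lem:cheap}, we get
\[
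A_{j+1}U_{j+1}\le A_jU_j+a_j\mu(w_j)+\delta\le A_jU_j+V_{j+1}-V_j+3\delta .
\]
This proves \eqref{eq:inv}.

Let $\mu_j$ be the model at the time $V_j$ is defined. Then $V_j\le R+A_j\min_Q\mu_j$, while \eqref{eq:inv} gives $A_jU_j\le V_j+5R$. Therefore
\begin{equation}\label{eq:gap}
\varphi^*\le\varphi(\lbd_j)\le\min_Q\mu_j+6R/A_j .
\end{equation}
By the minimax theorem, $\min_Q\mu_N=\min_Q\bar\ell$ for a convex combination $\bar\ell$ of the cuts. This is the certificate, and \eqref{eq:par} gives the stated bound on $\varepsilon$.

It remains to bound the number $n_j$ of null steps in stage $j$. Raising $A_j$ to $A_{j+1}$ increases $V$ by at least $a_j\min_Q\mu_j$. So, by \eqref{eq:gap} and $a_j\le2\theta_jA_j$,
\[
V_{j+1}\ge V_j+a_j\min_Q\mu_j+n_j\theta_jR-\delta\ge V_j+a_j\varphi^*+(n_j-13)\theta_jR .
\]
The numbers $q_j=5+(V_j-A_j\varphi^*)/R$ lie in $[0,6]$, and $n_j\le13+(q_{j+1}-q_j)/\theta_j$. Since $1/\theta_j$ increases, summation by parts gives $\sum_jn_j\le13N+6/\theta_{N-1}\le18N$. There are $N+1$ other proximal steps.
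\end{proof}

\paragraph{Remark}
The Gaussian integrals and convex programs in Algorithm~\ref{alg:generic} involve only $h$, $Q$ and the stored cuts. We assume that they are computed exactly, and we do not count their cost. The constants have not been optimized.

\section{A variation for semidefinite multipliers}\label{sec:cone}

Let $\Lbd=\Sy^n_+$. Assume also that $h$ is essentially smooth, meaning that $\|\nabla h\|$ tends to infinity at the boundary. Then the minimizer over $Q$ of $h$ plus an affine function is positive definite, because $Q$ contains $y_0$. Everything in this section applies equally to $\RR^n_+$, viewed as diagonal matrices.

We replace the Gaussian noise by the linear term $-\kappa\ip{b^{-1}}{z}$. This term raises the estimate whenever the minimizer is much larger than the anchor in some direction, which is the situation in which triangle scaling fails. Let $r(z;b)$ be the largest eigenvalue of $b^{-1}z$, and set
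\[
\rho=2\sqrt{n\log N},\qquad\kappa=\frac R{n\log N}.
\]

\begin{algorithm}[ht]
\KwIn{$Q$, $y_0$, $R$, $\eta$, $N$}
Take a proximal step at $y_0$ to get $(\lbd,\bar\ell)$, and set $A=\eta$\;
Let $b$ maximize $\log\det$ over $Q$, and let $v=\argmin_{z\in Q}\{D(z,y_0)+A\bar\ell(z)-\kappa\ip{b^{-1}}z\}$\;
\While{$\theta:=\sqrt{\eta/(16\rho A)}\ \ge1/N$}{
 Take a proximal step at $y=(1-\theta)\frac{\lbd+b}2+\theta v$ to get $(\lbd^+,\ell)$\;
 For $\gamma\in(0,1]$, put $t=\gamma\theta$, $A'=A/(1-t)$, $\bar\ell'=(1-t)\bar\ell+t\ell$, and\;
 \qquad$v'=\argmin_{z\in Q}\{D(z,y_0)+A'\bar\ell'(z)-\frac\kappa t\log\det((1-t)b+tz)\}$\;
 Choose $\gamma\in(0,1]$ such that $\gamma\max\{\rho,r(v;b),r(v';b)\}=\rho$\;
 $(\lbd,b,v,A,\bar\ell)\leftarrow\big((1-\gamma)\lbd+\gamma\lbd^+,\ (1-t)b+tv',\ v',\ A',\ \bar\ell'\big)$\;
}
\caption{Accelerated BPP on the semidefinite cone}\label{alg:cone}
\end{algorithm}

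The equation for $\gamma$ has a solution. Its left side is continuous in $\gamma$, tends to zero as $\gamma\to0$, and is at least $\rho$ at $\gamma=1$. Solving it requires no further proximal steps.

Primes will denote updated quantities. The gradient of the term $-\frac\kappa t\log\det((1-t)b+tz)$ at $v'$ is $-\kappa(b')^{-1}$. Hence, at every iteration, $v$ attains
\[
W=\min_{z\in Q}\{D(z,y_0)+A\bar\ell(z)-\kappa\ip{b^{-1}}z\}.
\]
We follow the potential $\Phi=W-A\,U(\lbd,b)$.

\begin{lemma}\label{lem:bias}
Let $r_1,\dots,r_n$ be the eigenvalues of $b^{-1}v'$. Then
\[
\Phi'-\Phi\ge\kappa t\sum_{i=1}^n\frac{r_i(r_i-1)}{1+t(r_i-1)} .
\]
\end{lemma}
\begin{proof}
The optimality of $v$ and the three-point identity give
\[
W'\ge W+D(v',v)+tA'\ell(v')+\kappa\ip{b^{-1}-(b')^{-1}}{v'}.
\]
The last term equals the right side of the claim. The pair $(\lbd',b')$ is a convex combination of $(\lbd,b)$ and $(\lbd^+,(1-\theta)b+\theta v')$, with weights $1-\gamma$ and $\gamma$. So Lemma~\ref{lem:step} with $w=v'$ gives
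\[
A'U(\lbd',b')\le A\,U(\lbd,b)+tA'\ell(v')+2\gamma A'D(y^+,y)/\eta .
\]
For $0\le\tau\le1$, put $v_\tau=v+\tau(v'-v)$ and $y_\tau=y+\tau\theta(v'-v)$. Since $\theta\le1/4$, the choice of $\gamma$ gives $y_\tau\succeq b/4\succeq\gamma v_\tau/(4\rho)$. As $\Lbd$ is a cone, Lemma~\ref{lem:basic}(b) yields $H(y_\tau)\preceq(4\rho/\gamma)H(v_\tau)$. Integrating over $\tau$, we get $D(y^+,y)\le(4\rho\theta^2/\gamma)D(v',v)$. With $A'\le2A$ and $16\rho A\theta^2=\eta$, this gives $2\gamma A'D(y^+,y)/\eta\le D(v',v)$. Subtracting the two displayed inequalities proves the lemma.
\end{proof}

\begin{theorem}\label{thm:cone}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:problem} hold, with $\Lbd=\Sy^n_+$ and $h$ essentially smooth. If $N\ge\max\{3,2\sqrt{n\log N}\}$, then Algorithm~\ref{alg:cone} stops after at most $25N$ proximal steps. Its output $\lbd$ is $\varepsilon$-certified with
\[
\varepsilon=\frac{128\,R\sqrt{n\log N}}{\eta N^2}.
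\]
\end{theorem}
\begin{proof}
The initial anchor satisfies $\ip{b^{-1}}z\le n$ on $Q$, by its optimality condition. So \eqref{eq:init} gives $\Phi\ge-R-\kappa n\ge-2R$ initially. At all times, $W\le R+A\min_Q\bar\ell\le R+A\varphi^*$, and hence $\Phi\le R$.

Each fraction in Lemma~\ref{lem:bias} is at least $-1/3$. Since $A$ never exceeds $\eta N^2$, the values of $t$ sum to at most $2\log N$. The negative terms therefore lower $\Phi$ by at most $R$ in total. Thus $\Phi\ge-3R$ throughout, and the positive terms sum to at most $4R$. In particular, $\varphi(\lbd)\le\min_Q\bar\ell+4R/A$. At termination $A>\eta N^2/(16\rho)$, which gives the certificate.

We now count iterations. An iteration with $\gamma=1$ raises $1/\theta$ by at least $1/2$, and $1/\theta$ never decreases. So there are at most $2N$ such iterations.

For iteration $k\ge0$, let $\xi_k=\max\{1,r(v';b)/\rho\}$, and call $k$ \emph{high} if $\xi_k>1$. Set $\xi_{-1}=\max\{1,n/\rho\}\le N$. Since $r(v';b')\le\max\{1,r(v';b)\}$, iteration $k$ has
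\[
\gamma\ge1/M_k,\qquad\text{where } M_k=\max\{\xi_k,\xi_{k-1}\}.
\]
In a high iteration, the largest eigenvalue $r=\rho\xi_k$ satisfies $r\ge2$ and $tr\le\theta\rho$. Its term in Lemma~\ref{lem:bias} is at least
\[
\frac{\kappa\gamma r^2}{2(1/\theta+\rho)}\ge\frac{\kappa\rho^2}{4N}\cdot\frac{\xi_k^2}{M_k}
\ge\frac RN\Big(\frac{\xi_k}2-\frac{M_k}{16}\Big).
\]
Sum over the high iterations in any initial part of the run. For these, $\sum M_k\le2\sum\xi_k+\xi_{-1}$, so $\frac38\sum\xi_k\le4N+N/16$. Hence there are at most $11N$ high iterations.

If $\gamma<1$ at an iteration $k\ge1$, then $k$ or $k-1$ is high. The number of proximal steps is thus at most $1+2N+(22N+1)\le25N$.
\end{proof}

When the condition on $N$ fails, the bound $R/(\eta T)$ for plain BPP \cite{CT} is already of the order claimed in Theorem~\ref{thm:cone}. The same is true of the primal bound for BALM \cite{YH}.

\section{Accelerated Bregman augmented Lagrangian methods}\label{sec:primal}

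We now apply either algorithm to the dual of \eqref{eq:primal}. The $k$th proximal step solves \eqref{eq:sub}, and gives a primal point $x_k$ and the cut $\ell_k=-L(x_k,\cdot)$. If $\bar\ell=\sum_k\pi_k\ell_k$ is the final certificate, the method returns
\[
\tilde x=\sum_k\pi_kx_k .
\]
Fix any norm on $\cE$, and measure the constraint violation by
\[
\mathrm{viol}(x)=\max\{\ip{\lbd}{g(x)}:\lbd\in\Lbd,\ \|\lbd\|\le1\}.
\]

\begin{theorem}\label{thm:primal}
Suppose that Assumption~\ref{ass:kernel} holds, that $L$ has a saddle point $(x^*,\lbd^*)$, and that every subproblem \eqref{eq:sub} has a saddle point. Let $Q=\{\lbd\in\Lbd:\|\lbd\|\le\varrho\}$ with $\varrho\ge2\|\lbd^*\|+1$, and let $y_0$ and $R$ be as in Assumption~\ref{ass:problem}. Then
\[
\max\{|f(\tilde x)-f(x^*)|,\ \mathrm{viol}(\tilde x)\}\le\varepsilon .
\]
Here $\varepsilon$ is given by Theorem~\ref{thm:generic} for Algorithm~\ref{alg:generic}, and by Theorem~\ref{thm:cone}, under its hypotheses, for Algorithm~\ref{alg:cone}.
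\end{theorem}
\begin{proof}
Convexity gives $L(\tilde x,\cdot)\le-\bar\ell$. By the certificate and weak duality,
\[
f(\tilde x)+\varrho\,\mathrm{viol}(\tilde x)=\max_QL(\tilde x,\cdot)\le-\min_Q\bar\ell\le f(x^*)+\varepsilon .
\]
On the other hand, $L(\tilde x,\lbd^*)\ge f(x^*)$ gives $f(\tilde x)-f(x^*)\ge-\|\lbd^*\|\,\mathrm{viol}(\tilde x)$. Together these yield $(\|\lbd^*\|+1)\,\mathrm{viol}(\tilde x)\le\varepsilon$, and both bounds follow.
\end{proof}

\paragraph{Discussion}
For $n\ge3$ scalar inequalities, take the Shannon entropy, the $\ell_1$ norm and $y_0=(\varrho/n)\mathbf 1$. Then $R=\varrho\log n$, and $\mathrm{viol}$ is the largest violation. Put $\mathcal T=\varrho/(\eta\varepsilon)$. Up to logarithms, BALM guarantees accuracy $\varepsilon$ after $\mathcal T$ subproblems, and Algorithm~\ref{alg:generic} after $(n\mathcal T)^{1/3}$.

For an $n\times n$ matrix inequality, take the von Neumann entropy, the trace norm and $y_0=(\varrho/n)I$. Then $R$ is the same, and $\mathrm{viol}(x)$ is the positive part of the largest eigenvalue of $g(x)$. Up to logarithms, the number of subproblems is now at most $\min\{\mathcal T,\ n^{1/4}\mathcal T^{1/2},\ (n^2\mathcal T)^{1/3}\}$.

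\section{A matching lower bound for matrix exponential multipliers}\label{sec:lower}

In this section $h$ is the von Neumann entropy and $Q=\{X\in\Sy^n_+:\tr X=1\}$. A \emph{deterministic proximal method} adaptively chooses arbitrary centers $Y_k\succ0$ and parameters $\eta_k\in(0,\eta]$. It receives the minimizer $X_k$ of $\varphi+D(\cdot,Y_k)/\eta_k$ and the value $\varphi(X_k)$, which together determine the cut. After $T$ steps it outputs any matrix $X_{\rm out}$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le T\le cn^2$. For every deterministic proximal method there is a function $\varphi$, equal to a maximum of finitely many affine functions on $Q$ and to $+\infty$ elsewhere, such that
\[
\varphi(X_{\rm out})-\varphi^*\ge\frac c{\eta\log n}\min\Big\{\frac1T,\ \frac{\sqrt n}{T^2},\ \frac{n^2}{T^3}\Big\}.
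\]
\end{theorem}

Such a function is the negative of the dual function of a semidefinite program. If the affine pieces are $c_k+\ip{M_k}X$, the program minimizes $t-\sum_kc_kx_k$ over $t\in\RR$ and $x$ in the simplex, subject to $-\sum_kx_kM_k\preceq tI$.

The adversary works in $K$ rounds of $s$ steps each. In each round it reveals a new vector $p$, and then $s$ affine pieces whose slopes are close to matrices $pu^\top$. A proximal step can make progress on these slopes only at a point with substantial mass along $p$, and the pieces charge for that mass.

\subsection{The construction}

By scaling $\varphi$, we may assume that $\eta=1$. Let $\nu=\lfloor n/2\rfloor$, and fix integers $1\le K,s\le\nu/192$. We assume that the method takes $Ks-1$ steps and that $X_{\rm out}\in Q$. We write $X_{Ks}=X_{\rm out}$.

For $G\in\RR^{\nu\times\nu}$, let $\hat G=\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$, padded with zeros if $n$ is odd. Let $[X]$ be the corresponding off-diagonal block of $X$, so that $\ip{\hat G}X=2\ip G{[X]}$. Set
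\[
\Xi=1+\frac{K^2\log n}\nu,\qquad\alpha=\frac{10^{-5}}{s^{3/2}\,\Xi},\qquad\beta=\frac{576\,\alpha^2s\log n}\nu .
\]
At step $k=(i-1)s+j$, which is step $j$ of round $i$, the adversary adds the piece
\[
\psi_k(X)=-i\beta+48\alpha^2(s-j+1)\ip{P_i}X-\alpha\ip{\hat G_k}X .
\]
It answers according to $\varphi_k=\max_{l\le k}\psi_l$, restricted to $Q$. The final function is $\varphi=\varphi_{Ks}$. We now choose the matrices $P_i\succeq0$ and $G_k$. The $G_k$ will be mutually orthogonal, with $\frac18\le\|G_k\|_F^2\le4$. Let $Z_i$ be their sum over the first $i$ rounds.

\paragraph{Start of round $i$}
Let $\mathcal L\subseteq\RR^{\nu\times\nu}$ be spanned by the following matrices:
\begin{itemize}
\item all earlier $G_l$ and $[X_l]$;
\item all $az^\top$ and $za'^\top$, where $z\in\RR^\nu$ and $(a,a')$ is a pair of left and right singular vectors of $Z_{i-1}$ with singular value above $2\sqrt s$.
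\end{itemize}
Since $\|Z_{i-1}\|_F^2\le4Ks$, there are at most $K$ such singular values. So $\dim\mathcal L\le4K\nu$. Decompose
\[
pu^\top=G(p,u)+E(p,u),\qquad G(p,u)\in\mathcal L^\perp,\quad E(p,u)\in\mathcal L .
\]

Let $p$ and $u$ be independent $\cN(0,I/\nu)$ vectors. Then $pu^\top$ has covariance $\nu^{-2}$ times the identity, so $\EE\|E(p,u)\|_F^2\le4K/\nu$. Every orthonormal basis $\{B\}$ of $\RR^{\nu\times\nu}$ satisfies $\sum BB^\top=\sum B^\top B=\nu I$. Summing only over a basis of $\mathcal L^\perp$ shows that $\EE\,\hat G(p,u)^2\preceq I/\nu$.

Put $P(p)=\EE_u\hat G(p,u)^2$. For each earlier answer $X_l$, the quantity $\ip{P(p)}{X_l}$ is a nonnegative quadratic form in $p$ with mean at most $1/\nu$. Any such form $q$ satisfies $\EE e^{\nu q/4}\le\sqrt2$. So it exceeds $12\log n/\nu$ with probability at most $\sqrt2/n^3$. We combine a union bound, Markov's inequality and the concentration of $\|p\|_2$. For large $n$, they let us fix $p=p_i$ such that, with $P_i=P(p_i)$,
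\begin{equation}\label{eq:p}
\tfrac12\le\|p_i\|_2^2\le2,\qquad\EE_u\|E(p_i,u)\|_F^2\le\frac{8K}\nu,\qquad
\ip{P_i}{X_l}\le\frac{12\log n}\nu\quad(l\le(i-1)s).
\end{equation}
Note that $\tr P_i\le4$.

\paragraph{Step $k$ of round $i$}
Let $\varphi_k^\circ$ be $\varphi_k$ with the term $-\alpha\ip{\hat G_k}X$ omitted from $\psi_k$. Let $X^\circ\succ0$ minimize $\varphi_k^\circ+D(\cdot,Y_k)/\eta_k$. At the last step, take $X^\circ=X_{\rm out}$ instead.

Consider the vectors $u$ that satisfy two conditions. First, $G(p_i,u)$ is orthogonal to $[X^\circ]$ and to all earlier $G_l$ and $[X_l]$ of this round. Second, $u$ is orthogonal to all earlier $u_l$ of this round. These vectors form a subspace of codimension at most $3s\le\nu/4$.

Projecting an $\cN(0,I/\nu)$ vector onto this subspace does not increase the mean of any nonnegative quadratic form. By Markov's inequality and concentration of the norm, the subspace contains a vector $u_k$ such that $G_k=G(p_i,u_k)$ and $E_k=E(p_i,u_k)$ satisfy
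\begin{equation}\label{eq:u}
\tfrac12\le\|u_k\|_2^2\le2,\qquad\|E_k\|_F^2\le\frac{24K}\nu\le\frac18,\qquad
\ip{\hat G_k^2}{X^\circ}\le3\ip{P_i}{X^\circ}.
\end{equation}
Choose the sign of $u_k$ so that $\ip{E_k}{\sum_{l<k}E_l}\le0$. Then $\|G_k\|_F^2=\|p_i\|_2^2\|u_k\|_2^2-\|E_k\|_F^2$ lies in $[\frac18,4]$. Moreover, $G_k$ is orthogonal to $G_l$ and $[X_l]$ for every $l<k$.

\subsection{Analysis}

\begin{lemma}\label{lem:consistent}
All answers of the adversary are correct for the final function $\varphi$, and $\varphi(X_{\rm out})\ge-K\beta$.
\end{lemma}
\begin{proof}
Fix a step $k<Ks$, which is step $j$ of round $i$, and put $t=\ip{\hat G_k}{X_k}$. We first show that
\begin{equation}\label{eq:small}
t\le48\alpha\ip{P_i}{X_k}.
\end{equation}
We may assume that $t>0$. We have $\varphi_k(X^\circ)=\varphi_k^\circ(X^\circ)$ and $\varphi_k^\circ(X_k)\le\varphi_k(X_k)+\alpha t$. The optimality of $X_k$ and the three-point inequality at $X^\circ$ then give $D(X_k,X^\circ)\le\eta_k\alpha t\le\alpha t$.

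Let $B=X_k^{1/2}-(X^\circ)^{1/2}$. Expand both matrices in their eigenbases, and use the scalar inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. This gives $\|B\|_F^2\le D(X_k,X^\circ)\le\alpha t$. Since $\ip{\hat G_k}{X^\circ}=0$, the bounds \eqref{eq:u}, $\|G_k\|_{\rm op}\le2$ and $\|P_i\|_{\rm op}\le4$ yield
\begin{align*}
t&\le2\|\hat G_k(X^\circ)^{1/2}\|_F\|B\|_F+2\|B\|_F^2\\
&\le2\sqrt3\,\|P_i^{1/2}(X^\circ)^{1/2}\|_F\|B\|_F+2\|B\|_F^2\\
&\le2\sqrt3\,\big(\ip{P_i}{X_k}^{1/2}+2\|B\|_F\big)\|B\|_F+2\|B\|_F^2
\ \le\ 2\sqrt{3\alpha t\ip{P_i}{X_k}}+9\alpha t .
\end{align*}
As $\alpha\le1/18$, this proves \eqref{eq:small}. Consequently,
\[
\psi_k(X_k)\ge-i\beta+48\alpha^2(s-j)\ip{P_i}{X_k}.
\]

Now let $l>k$, so that $\ip{\hat G_l}{X_k}=0$. If $l$ is in round $i$, the last display gives $\psi_l(X_k)\le\psi_k(X_k)$. If $l$ is in a later round, then \eqref{eq:p} and the choice of $\beta$ give $\psi_l(X_k)\le-i\beta\le\psi_k(X_k)$. Thus $\varphi\ge\varphi_k$, with equality at $X_k$. The proximal point and its value are therefore unchanged.

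Finally, $\ip{\hat G_{Ks}}{X_{\rm out}}=0$, so $\varphi(X_{\rm out})\ge\psi_{Ks}(X_{\rm out})\ge-K\beta$.
\end{proof}

\begin{lemma}\label{lem:witness}
There is a matrix $X^*\in Q$ such that $\ip{P_i}{X^*}\le4/K$ and $\ip{\hat G_k}{X^*}\ge1/(56K\sqrt s)$ for all $i$ and $k$.
\end{lemma}
\begin{proof}
Let $Z=Z_K$. The increment $Z_i-Z_{i-1}$ has Frobenius norm at most $2\sqrt s$. By the definition of $\mathcal L$, it annihilates the left and right singular vectors of $Z_{i-1}$ with singular value above $2\sqrt s$. Hence $\|Z_i\|_{\rm op}\le\max\{\|Z_{i-1}\|_{\rm op},4\sqrt s\}$, and so $\|Z\|_{\rm op}\le4\sqrt s$.

Next we bound the nuclear norm. Write $Z=\sum_ip_iq_i^\top-\sum_kE_k$, where $q_i$ is the sum of the orthogonal vectors $u_k$ of round $i$. Each $p_iq_i^\top$ has nuclear norm at most $2\sqrt s$. The choice of signs gives $\|\sum_kE_k\|_F^2\le24K^2s/\nu$, so this $\nu\times\nu$ matrix has nuclear norm at most $5K\sqrt s$. Therefore $\|Z\|_*\le7K\sqrt s$.

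The matrix $|\hat Z|=(\hat Z^2)^{1/2}$ is block diagonal and has trace $2\|Z\|_*$. Set
\[
X^*=\frac{|\hat Z|+\hat Z}{14K\sqrt s}+\frac\tau nI,
\]
with $\tau\in[0,1]$ chosen so that $\tr X^*=1$. Then $X^*\succeq0$ and $\|X^*\|_{\rm op}\le\frac4{7K}+\frac1n\le\frac1K$. Since $\tr P_i\le4$, this gives the first bound. The second follows from $\ip{\hat G_k}{X^*}=2\|G_k\|_F^2/(14K\sqrt s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:consistent} and~\ref{lem:witness},
\[
\varphi(X_{\rm out})-\varphi(X^*)\ge\frac\alpha{56K\sqrt s}-\frac{192\,\alpha^2s}K-K\beta
\ge\frac\alpha{K\sqrt s}\Big(\frac1{56}-576\,\alpha s^{3/2}\Xi\Big)\ge\frac{10^{-7}}{Ks^2\,\Xi}.
\]
By adding dummy steps to the method, we may use any admissible $K$ and $s$ with $Ks\ge T+1$. Let $\nu_0=\lfloor\nu/192\rfloor$. For large $n$ and small $c$, we have $\sqrt\nu\le\nu_0$ and $T+1\le\nu_0^2$.

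If $T+1\le\sqrt\nu$, take $K=T+1$ and $s=1$. The bound is then at least a constant times $1/(T\log n)$.

Otherwise, take $K=\max\{\lfloor\sqrt\nu\rfloor,\lceil(T+1)/\nu_0\rceil\}$ and $s=\lceil(T+1)/K\rceil$. Then $K,s\le\nu_0$, $Ks\le2(T+1)$ and $\Xi=\cO(K^2\log n/\nu)$. The bound is at least a constant times $\nu/(KT^2\log n)$. Since $\nu/K$ is of order $\min\{\sqrt n,n^2/T\}$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:minimax}
Consider the closed convex functions on $\Sy^n_+$ that are finite at some positive definite matrix and have a minimizer of trace one. Let $\mathrm{Err}(T)$ be the least worst-case error of a deterministic proximal method with $T$ steps on this class. There are absolute constants $c,C>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le T\le cn^2$,
\[
\frac c{\log n}\ \le\ \frac{\eta\,\mathrm{Err}(T)}{\min\{1/T,\ \sqrt n/T^2,\ n^2/T^3\}}\ \le\ C\log^2n .
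\]
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, proximal points exist and are positive definite on this class. So Assumption~\ref{ass:problem} holds with $y_0=I/n$ and $R=\log n$. Plain BPP has error at most $R/(\eta T)$ \cite{CT}. The other two terms come from Theorem~\ref{thm:cone} with $N=\lfloor T/25\rfloor$, and from Theorem~\ref{thm:generic} with $N=\lfloor T/20\rfloor$ and $m=n(n+1)/2$. If either condition on $N$ fails, then $T=\cO(\sqrt{n\log n})$ and the bound for BPP suffices.
\end{proof}

\section{Conclusions}

Joint convexity can replace triangle scaling in the acceleration of BALM, at the price of a factor that depends on the dimension. For the matrix exponential multiplier method, we have determined this dependence up to logarithms, for deterministic methods and $T\le cn^2$. Our bounds count exact subproblem solves and require a known bound on an optimal multiplier. Removing that requirement, allowing inexact subproblems, and extending the lower bound to randomized methods are left for future work.

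\end{document}
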